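# The Same Round Is Almost Late Enough: Deferred Primary-Outcome Acquisition in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which each action produces a free surrogate and only $B$ of the $T$ primary outcomes can be acquired. Lee and Kosorok (2026) showed that deciding after the surrogate, instead of before it, can reduce regret from order $T/B$ to a constant. We ask what is gained by deciding later still, so that any stored outcome can be acquired on any later round. For a family of $M$ i.i.d. environments whose policy values span $d$ dimensions, we convert every such deferred learner into one that decides on the same round. The conversion multiplies the hard budget, and the regret in each environment, by $O(d\log M\log T)$, with $O(\log M)$ additional regret. For two actions and a constant context, $\log M$ is the correct factor for both resources up to powers of $\log T$. With a smaller budget factor, same-round regret can be polynomial in $T$ while deferred regret is bounded. A regret factor of nearly $\log M$ remains even when the budget grows polynomially. With many actions, a polynomial dependence on $d$ is also unavoidable.

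## 1 Introduction

An outcome that is not measured today can often be measured later. Blood samples are frozen, transcripts are logged, and case-cohort studies choose which records to process after follow-up (Prentice, 1986). Lee and Kosorok (2026) consider a learner that sees a context $X_t$, takes an action $A_t$, observes a surrogate $S_t$, and pays to acquire the primary outcome $Y_t$. They call it PRE if it decides on acquisition before seeing $S_t$, and POST if it decides just afterward. In both cases, an outcome passed over on its own round is lost. We add a third timing, DEFER:

$$X_t\longrightarrow A_t\longrightarrow S_t\longrightarrow \text{acquire any of }Y_1,\ldots,Y_t\,?$$

The step from PRE to POST can be worth a factor of order $T/B$, even when only two environments are possible. The step from POST to DEFER offers two further advantages. A deferred learner can wait until several stored outcomes are informative together. It can also use one outcome to choose the next without taking more actions. We determine how much these advantages are worth. Our contributions are as follows.

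- We give Replay, a conversion from DEFER to POST. It multiplies the hard budget, and the regret in every environment of the family, by $O(d\log M\log T)$, apart from an additive $O(\log M)$ in regret. Here $M$ is the size of the family and $d$ is its value rank, which is at most the number of actions when the context is constant. No such conversion to PRE exists. If only a terminal decision matters, neither $d$ nor $\log T$ is needed.
- We show that $\log M$ is necessary for each resource, up to powers of $\log T$, already with two actions. At equal budgets, the separation between bounded and $\Omega(T/B)$ regret recurs between DEFER and POST. No two timings can be separated by a larger factor.
- We show that with many actions the regret factor can be $d^{1-\varepsilon}$ unless the budget grows polynomially in $d$.

The closest earlier work is that of Sabato and Hess (2016), who emulate pool-based interactive algorithms on a stream. Their emulation is exact and keeps the label budget, but its stream length is exponential in that budget, and they prove this necessary. They raise the questions of larger budgets and inexact emulation, which Theorem 1 addresses for finite families. Their model has no actions. In ours, each observation also incurs an unknown regret, which Theorem 2 controls. Appendix D discusses further connections and the origins of our tools.

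## 2 Deferred Primary-Outcome Acquisition

Contexts, actions, surrogates, and outcomes take values in finite sets, with outcomes in $[0,1]$. The sizes of these sets do not enter our guarantees. An *environment* $\nu$ consists of a context law $\nu(x)$, surrogate laws $\nu(s\mid x,a)$, and outcome laws $\nu(y\mid z)$, where $z=(x,a,s)$. We call these laws its *components* and write $\nu_c$ for component $c$. The true environment belongs to a known family $\mathcal N$ of size $M$.

Let $\mathcal P$ be a compact convex set of randomized policies. On round $t$, the learner chooses $\pi_t\in\mathcal P$ from its observed history. Then $Z_t=(X_t,A_t,S_t)$ and $Y_t$ are drawn afresh from $\nu$ and $\pi_t$, and $Z_t$ is revealed. The three timings are:

- **PRE:** the learner may acquire $Y_t$, deciding before it sees $S_t$.
- **POST:** the learner may acquire $Y_t$, deciding after it sees $S_t$.
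- **DEFER:** after seeing $S_t$, the learner may acquire any unacquired outcomes among $Y_1,\ldots,Y_t$, one at a time and adaptively.

A learner has *budget* $B\ge1$ if it acquires at most $B$ outcomes on every path. We take $\pi_t$ and the law of each acquisition decision to be functions of the observed history. Since $\mathcal P$ is convex, this includes privately randomized learners.

Let $V_\nu(\pi)$ be the mean outcome of policy $\pi$. Define

$$g_\nu(\pi):=\max_{\pi'\in\mathcal P}V_\nu(\pi')-V_\nu(\pi)\in[0,1],\qquad \mathrm{Reg}_\nu(\mathcal L):=\mathbb E_\nu\sum_{t=1}^T g_\nu(\pi_t).$$

When $\mathcal P$ contains all policies, this is the expected regret $\mathbb E_\nu R_T$ of Lee and Kosorok. The *value rank* of the family is

$$d:=\dim\operatorname{span}\big(\{1\}\cup\{V_\nu:\nu\in\mathcal N\}\big),$$

where the span is taken among functions on $\mathcal P$. For $K$ actions and a constant context, $d\le K$. If $\mathcal P$ consists of the mixtures of $N$ policies, then $d\le N$. If the environments share a context law and their mean outcomes are linear in $p$ common features of $(x,a)$, then $d\le p+1$.

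Two questions follow: how a POST learner can imitate a given DEFER learner, and how much extra budget and regret any imitation must spend.

## 3 Replay

Fix a DEFER learner $\mathcal L$ with horizon $T$ and budget $B$. Replay never runs $\mathcal L$ on real data. In each phase, it works out what $\mathcal L$ would do on average in a reference environment and carries out that average with same-round decisions. We first describe one phase and then explain its design.

### 3.1 One phase of Replay

**Median reference.** Phase $j$ begins with probability weights $w_j$ on $\mathcal N$. Write

$$h(P,Q):=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$$

for the squared Hellinger distance, so that $\sqrt h$ is a metric. For each component $c$ and each $\nu\in\mathcal N$, let

$$r_c(\nu):=\min\Big\{r\ge0:\ w_j\big\{\nu':\sqrt{h(\nu_c,\nu'_c)}\le r\big\}>1/2\Big\}.\tag{1}$$

The reference $\bar\nu_j$ copies component $c$ from an environment minimizing $r_c$. Different components may come from different environments, so $\bar\nu_j$ need not belong to $\mathcal N$.

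**Simulation and cutoff.** Suppose each earlier phase $i$ used policy $\bar\pi_i$ for $n_i$ rounds. For a function $g$ on $\mathcal P$, put

$$G_j(g):=\sum_{i<j}n_i\,g(\bar\pi_i).$$

Thus $G_j(1)$ is the elapsed time, and $G_j(g_\nu)$ is the regret so far if $\nu$ is true. Let $\mathcal G:=\{1\}\cup\{g_\nu:\nu\in\mathcal N\}$. Consider a fresh run of $\mathcal L$ in $\bar\nu_j$, stopped at the end of round

$$\kappa:=\min\Big\{t:\ \sum_{u\le t}g(\pi_u)\ge1+\gamma G_j(g)\ \text{ for some }g\in\mathcal G\Big\}.\tag{2}$$

Here $\gamma:=c_0/\{960\log(eM)\}$ and $c_0:=1/23052$; we have not optimized constants. Taking $g=1$ shows that $\kappa\le1+G_j(1)\le T$ whenever the phase starts within the horizon.

**Same-round design.** With $\bar{\mathbb E}_j$ denoting expectation over this simulated run, define

$$
\begin{gathered}
\bar n_j:=\bar{\mathbb E}_j\kappa,\qquad n_j:=\lceil\bar n_j\rceil,\qquad \bar\pi_j:=\frac1{\bar n_j}\,\bar{\mathbb E}_j\sum_{t\le\kappa}\pi_t,\\
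\rho_j(z):=\frac{\bar{\mathbb E}_j\,\#\{t\le\kappa: Z_t=z,\ Y_t\text{ is acquired during the run}\}}{\bar{\mathbb E}_j\,\#\{t\le\kappa: Z_t=z\}},
\end{gathered}\tag{3}
$$

with $0/0:=0$. Then $\bar\pi_j\in\mathcal P$, $\rho_j(z)\in[0,1]$, and $\bar n_j\le n_j\le2\bar n_j$.

**Weight update.** After playing this design, Replay updates its weights by the square root of the likelihood:

$$w_{j+1}(\nu)\propto w_j(\nu)L_j(\nu)^{1/2},\qquad L_j(\nu):=\prod_{t\text{ in phase }j}\nu(X_t)\,\nu(S_t\mid X_t,A_t)\,\nu(Y_t\mid Z_t)^{Q_t}.\tag{4}$$

Here $Q_t$ indicates acquisition. If all updated weights would vanish, the old weights are kept. This has probability zero under every $\nu\in\mathcal N$.

> **Algorithm 1: Replay**
>
> **Initialize:** set $w_1$ uniform on $\mathcal N$. For $j=1,2,\ldots$, until $T$ rounds have been played:
>
> 1. **Reference:** form $\bar\nu_j$ using (1).
> 2. **Design:** compute $(n_j,\bar\pi_j,\rho_j)$ from (2) and (3).
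> 3. **Act and acquire:** play $\bar\pi_j$ for $n_j$ rounds. After each surrogate, draw $Q_t\sim\mathrm{Bern}\{\rho_j(Z_t)\}$. Once the phase has made $24B$ acquisitions, set $Q_t=0$ for its remaining rounds.
> 4. **Update:** set $w_{j+1}$ by (4).

### 3.2 Design structure: median reference and cutoff

In the reference environment, the design (3) observes each component at least as often, on average, as the simulated learner does. Hellinger distance is subadditive over adaptive observations up to a constant. Hence either the simulation is faithful to the true environment, or the real phase distinguishes the truth from the reference.

**Why a median.** Distinguishing the truth from the reference helps only if it moves the weights. An averaged reference would not ensure this, because a small weight on a distant environment perturbs every simulated round. If the median is far from the truth, then so is a third of the weight. The simulation errors therefore sum to $O(\log M)$ over all phases.

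**Why a cutoff.** A small simulation error does not imply small regret. With small probability, the simulated learner may commit to a bad action for the whole horizon. Rule (2) limits the damage to about a fraction $\gamma$ of the regret already incurred, whichever environment is true. Since $\gamma$ has order $1/\log M$, all errors together multiply regret by a constant. The value rank bounds the number of phases that this cutoff requires.

## 4 Same-Round and Deferred Acquisition: Emulation and Regret

Throughout, $C$ denotes a universal constant.

### 4.1 Emulation for a terminal decision

We first ignore the regret incurred while collecting data and ask only to reproduce what the deferred learner sees.

**Theorem 1 (Emulation of the observed history).** *Let $\mathcal L$ be a DEFER learner with horizon $T$ and budget $B$, let $\varepsilon\in(0,1)$, and set $J=\lceil C\varepsilon^{-2}\log(eM)\rceil$. There is a POST procedure with $JT$ rounds and budget $24JB$ whose output, under every $\nu\in\mathcal N$, is within total variation distance $\varepsilon$ of the observed history of $\mathcal L$ under $\nu$.*

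Any estimate, test, or recommended policy of $\mathcal L$ can thus be reproduced with error probability larger by at most $\varepsilon$. With a single action, this converts a pool-based active learner into a stream-based one.

### 4.2 Regret under the hard budget

Our main result keeps the horizon fixed and charges for every action.

**Theorem 2 (Regret emulation).** *Let $\mathcal N$ have size $M$ and value rank $d$, and put $\Lambda:=d\log(eM)\log(eT)$. For every DEFER learner $\mathcal L$ with horizon $T$ and budget $B$, Replay is a POST learner with horizon $T$ and budget $C\Lambda B$. Simultaneously for all $\nu\in\mathcal N$,*

$$\mathrm{Reg}_\nu(\mathrm{Replay})\le C\big\{\Lambda\,\mathrm{Reg}_\nu(\mathcal L)+\log(eM)\big\}.$$

The bound holds environment by environment, so it transfers gap-dependent guarantees as well as minimax ones. Context and surrogate laws may differ across the family, and likelihood ratios may be unbounded.

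There is no analogue for PRE. For any PRE budget $B$, Theorem 2 of Lee and Kosorok gives a family with $M=d=2$ on which every PRE learner has worst-case regret at least $T/(8B)$. On that family, a POST learner with one acquisition has regret at most $1/2$.

**Infinite families.** Suppose $\mathcal N$ has a subset of size $M$ that approximates each environment within total variation $T^{-2}$, for the law of $(Z_t,Y_t)$ under every policy. Running Replay on that subset gives budget $C\Lambda B$ and regret at most $C\Lambda\{1+\mathrm{Reg}_\nu(\mathcal L)\}$ on all of $\mathcal N$ (Appendix B.4). For a bounded, Lipschitz-parametrized family of fixed dimension and fixed value rank, deferral is therefore worth at most $O(\log^2T)$ in both resources.

## 5 Lower Bounds for Same-Round Acquisition

Write $\mathfrak R_{\rm post}(T,B)$ and $\mathfrak R_{\rm def}(T,B)$ for the minimax regret over $\mathcal N$ with the indicated timing and budget. All families constructed in this section have a constant context and allow all policies. Their surrogate is uniform under every action and environment, so it reveals nothing by itself.

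A blocking argument gives a ceiling for any separation.

**Proposition 3 (Largest possible separation).** *For every DEFER learner $\mathcal L$, of any budget, and every $B\le T$, some PRE learner with budget $B$ has regret at most $\lceil T/B\rceil\,\mathrm{Reg}_\nu(\mathcal L)$ in every environment $\nu$.*

### 5.1 The budget factor

**Theorem 4 (Budget separation).** *Let $2\le B\le T$.*

*(a) There is a two-action family with $\log M\le4B\log(2T)$ such that*

$$\mathfrak R_{\rm def}(T,2)\le1,\qquad \mathfrak R_{\rm post}(T,B)\ge\tfrac1{32}\sqrt{T/B}.$$

*(b) If $B\ge\log_2(32T)$, there is a two-action family with $\log M=O(B)$ such that*

$$\mathfrak R_{\rm def}(T,B)\le1,\qquad \mathfrak R_{\rm post}(T,B)\ge T/(16B).$$

In (a), the surrogate names a stratum, and a nuisance effect cancels between two outcomes from the same stratum. A deferred learner waits for a matched pair. A POST learner must pay for the first member before knowing whether a second will arrive. Thus a budget factor of order $\log M/\log T$ can leave a regret factor that is polynomial in $T$. Part (b) attains the ceiling of Proposition 3 up to a constant.

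### 5.2 The regret factor

**Theorem 5 (Regret separation with a large budget).** *For integers $k\ge2$, $B\ge1$, and $T\ge2k^2B$, there is a two-action family with $\log M\le k\log(5B)$ such that*

$$\mathfrak R_{\rm def}(T,k)\le1+\log k,\qquad \mathfrak R_{\rm post}(T,B)\ge k/16.$$

The regret factor is $\Omega(\log M/\log^2T)$, although the POST budget may be of order $T/k^2$. Since $d=2$ in Theorems 4 and 5, both factors of $\log M$ in Theorem 2 are necessary up to powers of $\log T$.

### 5.3 The value rank

**Theorem 6 (Rank separation).** *For integers $k\ge2$, $n\ge4$, $1\le B\le n$, and $T\ge kn^2$, there is a family with $M=kn$ and $n\le d\le kn+1$ such that*

$$\mathfrak R_{\rm def}(T,k)\le3k\,n^{1/k},\qquad \mathfrak R_{\rm post}(T,B)\ge\frac{n}{32B^{k-1}}.$$

Fix $k$ and take $T=kn^2$, so that $\log M$ and $\log T$ are $O(\log d)$. Any budget factor $d^{o(1)}$ then leaves a regret factor of at least $d^{1-1/k-o(1)}$. The rank is absent from Theorem 1 but cannot be dropped from Theorem 2.

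## 6 Discussion

The two steps in acquisition timing behave differently. Waiting for the surrogate can change the polynomial regret rate on a family of two environments. Waiting longer is worth only logarithmic factors unless the family has large entropy or large value rank. The lower bounds identify three ways in which storing outcomes pays: forming matched sets, following one measurement with another, and certifying whichever of many actions the stored data happen to cover.

Some gaps remain. The upper and lower bounds for fixed $d$ differ by powers of $\log T$. Theorem 6 shows that one of the two factors must be polynomial in $d$, but not that both must be linear. Replay also enumerates the family and uses exact simulated expectations, so we make no claim of computational efficiency. Finally, our results assume a stationary environment with i.i.d. contexts.

## A Hellinger Comparisons

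### A.1 Change of measure and chain inequalities

The following inequalities are known up to constants. We include proofs for completeness.

**Lemma 7.** *Let $P$ and $Q$ be laws of a sequence of $n$ finite-valued variables, given by conditional kernels $P_i$ and $Q_i$. Let $h_i:=h(P_i,Q_i)$, a function of the first $i-1$ variables. Then:*

*(a) $\mathbb E_Qf\le2\mathbb E_Pf+4b\,h(P,Q)$ whenever $0\le f\le b$;*

*(b) $h(P,Q)\le10\,\mathbb E_P\sum_ih_i$;*

*(c) $\mathbb E_Ph_i\le4h(P,Q)$ for each $i$.*

*Proof.* Part (a) follows from the pointwise bound $Q\le2P+2(\sqrt P-\sqrt Q)^2$.

For (b), work under $P$. Put $I:=\mathbb E\sum_ih_i$ and $U_i:=\prod_{l\le i}(Q_l/P_l)^{1/2}$. Then $\mathbb E(U_i\mid\text{past})=U_{i-1}(1-h_i)$, the process $U_i^2$ is a supermartingale, and $h(P,Q)=1-\mathbb EU_n$. Let $\sigma$ be the first $i$ with $U_i>2$, or $n$ if there is none. Then

$$1-\mathbb EU_\sigma=\mathbb E\sum_{i\le\sigma}U_{i-1}h_i\le2I,\qquad \mathbb E(U_\sigma-1)^2\le2(1-\mathbb EU_\sigma)\le4I.$$

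Since $u\le2(u-1)^2$ for $u\ge2$,

$$\mathbb EU_\sigma-\mathbb EU_n\le\mathbb E[U_\sigma\mathbf 1\{\sigma<n\}]\le8I.$$

Adding this to the bound on $1-\mathbb EU_\sigma$ proves (b).

For (c), let $R$ be the law of the first $i$ variables under the kernels $P_1,\ldots,P_{i-1},Q_i$. Then $h(P^{\le i},R)=\mathbb E_Ph_i$ and $h(R,Q^{\le i})=h(P^{<i},Q^{<i})$. Taking marginals does not increase $h$, so the triangle inequality gives $\sqrt{\mathbb E_Ph_i}\le2\sqrt{h(P,Q)}$. ∎

### A.2 The median reference

Fix phase $j$. For any two environments, let $h_j(\nu,\nu')$ be the squared Hellinger distance between the laws of one observation $(X,A,S,Q,QY)$ under the design $(\bar\pi_j,\rho_j)$. Define

$$D_j(\nu,\nu'):=\sum_cm_\nu(c)\,h(\nu_c,\nu'_c),$$

where $m_\nu(c)$ is the probability under $\nu$ that this observation contains a draw from component $c$. Explicitly, $m_\nu(c)$ equals:

- $1$ for the context law;
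- $\nu(x)\bar\pi_j(a\mid x)$ for the surrogate law at $(x,a)$;
- $\nu(x)\bar\pi_j(a\mid x)\nu(s\mid x,a)\rho_j(z)$ for the outcome law at $z$.

Only three steps of the observation depend on the environment. Lemma 7(b) and (c) therefore give

$$h_j(\nu,\nu')/10\le D_j(\nu,\nu')\le12\,h_j(\nu,\nu').\tag{5}$$

**Lemma 8 (Median property).** *For every $\nu\in\mathcal N$,*

$$w_j\big\{\nu':h_j(\nu,\nu')\ge h_j(\nu,\bar\nu_j)/1920\big\}\ge1/3.$$

*Proof.* Fix $c$, and let $\nu^\circ$ be the environment that supplies $\bar\nu_{j,c}$. The balls in (1) around $\nu$ and $\nu^\circ$ each have weight above $1/2$, so they intersect. Hence

$$\sqrt{h(\nu_c,\bar\nu_{j,c})}\le r_c(\nu)+r_c(\nu^\circ)\le2r_c(\nu).$$

By minimality in (1), at least half of the weight lies at distance at least $r_c(\nu)$ from $\nu_c$. The set

$$W_c:=\{\nu':h(\nu_c,\nu'_c)\ge h(\nu_c,\bar\nu_{j,c})/4\}$$

therefore has weight at least $1/2$.

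Write $D:=D_j(\nu,\bar\nu_j)$ and

$$f(\nu'):=\sum_cm_\nu(c)\,h(\nu_c,\bar\nu_{j,c})\,\mathbf 1\{\nu'\in W_c\}.$$

Then $0\le f\le D$, and the $w_j$-mean of $f$ is at least $D/2$. Thus $f\ge D/4$ on a set of weight at least $1/3$. On that set, $D_j(\nu,\nu')\ge f(\nu')/4\ge D/16$. Applying (5) to each side finishes the proof. ∎

## B Replay Analysis

Fix the true environment $\nu\in\mathcal N$ and define the *simulation error*

$$\iota_j:=\min\{1,\ n_jh_j(\nu,\bar\nu_j)\}.$$

It is determined at the start of phase $j$. For the analysis, let the last phase run to completion even if it passes the horizon. This can only increase regret and acquisitions. Lemmas 9 and 10 hold both for the cutoff (2) and for $\kappa\equiv T$ with a fixed number of phases.

### B.1 Accuracy of one simulation

**Lemma 9.** *Condition on the history before phase $j$. Let $\bar P_j$ and $P_j$ be the laws of the observed history of $\mathcal L$, stopped at the end of round $\kappa$, under $\bar\nu_j$ and $\nu$. Then $h(\bar P_j,P_j)\le120\,\iota_j$.*

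*Proof.* Write the history as a sequence of contexts, surrogates, learner decisions, and acquired outcomes, padded to a fixed length. Learner decisions have the same kernels in both environments. Given the observed history, a newly acquired $Y_u$ has the environment's outcome law at $Z_u$, regardless of when it is acquired.

The event $\{t\le\kappa\}$ and the policy $\pi_t$ are determined before round $t$. By (3), the expected number of observed draws from component $c$ under $\bar\nu_j$ is therefore $\bar n_jm_{\bar\nu_j}(c)$. Lemma 7(b) and (5) give

$$h(\bar P_j,P_j)\le10\,\bar n_jD_j(\bar\nu_j,\nu)\le120\,n_jh_j(\nu,\bar\nu_j).$$

The claim follows because $h\le1$. ∎

### B.2 Total simulation error

**Lemma 10.** $\ \mathbb E_\nu\exp\big(c_0\sum_j\iota_j\big)\le M$.

*Proof.* Condition on the history before phase $j$. For $\nu'\in\mathcal N$, put

$$H(\nu'):=1-\mathbb E_\nu\{L_j(\nu')/L_j(\nu)\}^{1/2}\ge0.$$

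We first prove that

$$\sum_{\nu'}w_j(\nu')H(\nu')\ge c_0\iota_j.\tag{6}$$

We may assume that $\eta:=h_j(\nu,\bar\nu_j)>0$. Let $n':=\min\{n_j,\lceil1/\eta\rceil\}$, so that $\iota_j\le n'\eta\le2$.

*The acquisition cap.* Under $\bar\nu_j$, one round of the design makes an acquisition with probability at most $B/\bar n_j\le2B/n_j$. By Lemma 7(a), this probability is at most $4B/n_j+4\eta$ under $\nu$. The first $n'$ rounds therefore make at most $4B+8\le12B$ acquisitions in expectation. Let $E_i$ be the event that the cap has not been reached before round $i$ of the phase. Markov's inequality gives $\Pr_\nu(E_i)\ge1/2$ for $i\le n'$.

*Information in the phase.* Fix $\nu'$, write $H=H(\nu')$, and let $U_i$ be the square root of the likelihood ratio of $\nu'$ to $\nu$ after $i$ rounds of the phase. As in Lemma 7, $\mathbb E(1-U_i)^2\le2(1-\mathbb EU_i)\le2H$. The inequality $u\ge\frac12-\frac12(1-u)^2$ then gives

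$$\mathbb E[U_{i-1}\mathbf 1_{E_i}]\ge\tfrac14-H\qquad(i\le n').$$

On $E_i$, the conditional squared Hellinger distance of round $i$ is $h_j(\nu,\nu')$. With $x:=n'h_j(\nu,\nu')$, it follows that

$$H\ge\sum_{i\le n'}\mathbb E[U_{i-1}\mathbf 1_{E_i}]\,h_j(\nu,\nu')\ge x\big(\tfrac14-H\big),\qquad\text{so}\qquad H\ge\frac{x}{4(1+x)}.$$

By Lemma 8, $x\ge\iota_j/1920$ on a set of $\nu'$ of weight at least $1/3$. There $H\ge\iota_j/7684$. Since $3\cdot7684=1/c_0$, this proves (6).

*Weight potential.* By (4) and (6), the conditional expectation of $1/w_{j+1}(\nu)$ is

$$\frac1{w_j(\nu)}\sum_{\nu'}w_j(\nu')\{1-H(\nu')\}\le\frac{e^{-c_0\iota_j}}{w_j(\nu)}.$$

Thus $\exp(c_0\sum_{i<j}\iota_i)/w_j(\nu)$ is a supermartingale starting at $M$. The number of phases is bounded and $w_j(\nu)\le1$, so optional stopping proves the lemma. ∎

### B.3 Number of phases

We use two facts about a convex body $\mathcal K\subset\mathbb R^d$ with centroid $\bar g$.

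First, if a linear functional $F$ is nonnegative on $\mathcal K$, then $F(\bar g)\ge\max_{\mathcal K}F/(d+1)$. Indeed, if $g^*$ is a maximizer and $s\in[0,1]$, then $F\ge sF(g^*)$ on $sg^*+(1-s)\mathcal K$. This set has relative volume $(1-s)^d$, and integrating over $s$ gives the claim.

Second, every closed half-space containing $\bar g$ contains at least a fraction $1/e$ of the volume of $\mathcal K$ (Grünbaum, 1960).

**Lemma 11.** *On every path, Algorithm 1 starts at most $J_{\max}:=1+9d\log T/\gamma$ phases.*

*Proof.* The span of $\mathcal G$ is a $d$-dimensional space of affine functions on $\mathcal P$. Let $\mathcal C$ be its cone of nonnegative functions. This cone contains $\mathcal G$, and the constant $1$ is an interior point. Define

$$\psi_j(g):=\|g\|_\infty+\gamma G_j(g),\qquad \mathcal K_j:=\{g\in\mathcal C:\psi_j(g)\le1\}.$$

Each $\mathcal K_j$ is a convex body. Write $\bar g_j$ for its centroid.

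*Progress at the centroid.* For a simulated run in phase $j$, the functional $F(g):=\sum_{t\le\kappa}g(\pi_t)$ is linear and nonnegative on $\mathcal C$. The function $g\in\mathcal G$ that triggers (2) satisfies

$$F(g)\ge1+\gamma G_j(g)\ge\psi_j(g)>0.$$

Since $g/\psi_j(g)\in\mathcal K_j$, we have $\max_{\mathcal K_j}F\ge1$. Hence $F(\bar g_j)\ge1/(d+1)$ for every run. With $\ell(g):=n_jg(\bar\pi_j)$, averaging over runs gives

$$\ell(\bar g_j)\ge\bar n_j\,\bar g_j(\bar\pi_j)=\bar{\mathbb E}_jF(\bar g_j)\ge1/(d+1).$$

*Volume decrease.* We have $\psi_{j+1}=\psi_j+\gamma\ell$, and both functions are positively homogeneous. Integration in polar coordinates gives

$$\operatorname{vol}\mathcal K_{j+1}=\int_{\mathcal K_j}\Big(\frac{\psi_j}{\psi_{j+1}}\Big)^d\le\int_{\mathcal K_j}(1+\gamma\ell)^{-d}.$$

By Grünbaum's theorem, $\ell\ge1/(d+1)$ on at least a fraction $1/e$ of $\mathcal K_j$. There the last integrand is at most $(1+\gamma/2)^{-1}\le1-\gamma/3$. Elsewhere it is at most one. Therefore

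$$\operatorname{vol}\mathcal K_{j+1}\le e^{-\gamma/9}\operatorname{vol}\mathcal K_j.$$

*Volume lower bound.* If phase $J$ starts, then $G_J(1)\le T-1$. Thus $\psi_J\le T\psi_1$ on $\mathcal C$, and $\mathcal K_J\supseteq T^{-1}\mathcal K_1$. Consequently $e^{-\gamma(J-1)/9}\ge T^{-d}$, which is the claim. ∎

### B.4 Proofs of the emulation guarantees

*Proof of Theorem 1.* Run $J$ phases with $\kappa\equiv T$. They use $JT$ rounds and at most $24JB$ acquisitions. Choose $j$ uniformly from $\{1,\ldots,J\}$ and output a fresh simulated history of $\mathcal L$ under $\bar\nu_j$.

Lemma 10 and Jensen's inequality give $\mathbb E\sum_j\iota_j\le(\log M)/c_0$. Total variation is convex and is at most $\sqrt{2h}$. By Lemma 9, the law of the output is therefore within total variation distance

$$\frac1J\sum_{j=1}^J\mathbb E\sqrt{240\,\iota_j}\le\Big(\frac{240\log M}{c_0J}\Big)^{1/2}\le\varepsilon$$

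of the required law, provided $C\ge240/c_0$. ∎

*Proof of Theorem 2.* By Lemma 11, Replay makes at most $24BJ_{\max}\le C\Lambda B$ acquisitions on every path.

*One phase.* Write $R:=\mathrm{Reg}_\nu(\mathcal L)$ and $G_j:=G_j(g_\nu)$, and condition on the history before phase $j$. By (2), the stopped regret $F:=\sum_{t\le\kappa}g_\nu(\pi_t)$ of $\mathcal L$ lies in $[0,2+\gamma G_j]$ on every path. Its expectation under $\nu$ is at most $R$, because $g_\nu\ge0$ and $\kappa\le T$. Since $g_\nu$ is affine, Lemma 7(a) and Lemma 9 give

$$G_{j+1}-G_j=n_jg_\nu(\bar\pi_j)\le2\,\bar{\mathbb E}_jF\le4R+960(2+\gamma G_j)\,\iota_j.$$

*Accumulation.* With $\Gamma_j:=G_j+2/\gamma$, this reads

$$\Gamma_{j+1}\le(1+960\gamma\iota_j)\Gamma_j+4R.$$

If $J$ is the last phase, then on every path

$$G_{J+1}\le(2/\gamma+4RJ_{\max})\exp\Big(960\gamma\sum_j\iota_j\Big).$$

Now $960\gamma=c_0/\log(eM)$. By Lemma 10 and Jensen's inequality, the exponential has expectation at most $M^{1/\log(eM)}\le e$. Hence

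$$\mathrm{Reg}_\nu(\mathrm{Replay})\le e\,(2/\gamma+4RJ_{\max})\le C\{\log(eM)+\Lambda R\}.\qquad\blacksquare$$

**Infinite families.** Suppose $\nu'$ approximates $\nu$ as in Section 4.2. Then $\|g_\nu-g_{\nu'}\|_\infty\le2T^{-2}$. The runs of any learner in the two environments can be coupled to agree with probability at least $1-1/T$, so its two regrets differ by at most $3$. Apply this once to Replay and once to $\mathcal L$. The budget bound is unchanged because Lemma 11 holds on every path.

## C Proofs of the Separation Results

We repeatedly use a consequence of Chebyshev's inequality. If pairwise independent events have probabilities summing to at least $2$, then with probability at least $1/2$ one of them occurs.

### C.1 Largest possible separation

*Proof of Proposition 3.* Divide the horizon into at most $B$ blocks of length at most $\lceil T/B\rceil$. Throughout block $t$, play the policy that $\mathcal L$ chooses for its round $t$. Acquire the first outcome of each block, and pass only that round to $\mathcal L$. Every outcome that $\mathcal L$ requests is then available, and $\mathcal L$ experiences its usual process. Its regret on each round is repeated at most $\lceil T/B\rceil$ times. ∎

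### C.2 Budget separation

*Proof of Theorem 4.* Both parts use the same construction.

*Common family.* The actions are $0$ and $1$, and $S$ is uniform on a finite set $\mathcal S$. Fix $q\in(0,1)$ and a map $v:\mathcal S\to\mathbb F_2^n$. An environment is a pair $(\theta,\lambda)\in\mathbb F_2\times\mathbb F_2^n$. With probability $q$, the outcome is $Y=\mathbf 1\{A=\theta\}$. Otherwise it is *masked*:

$$Y=\tfrac12\pm\tfrac14\xi,\qquad \xi:=\langle\lambda,v(S)\rangle+\theta A\pmod2,$$

with an independent fair sign. Action $\theta$ is optimal with gap $q$. The value of $Y$ shows whether the outcome is masked and, if so, reveals $\xi\in\{0,1\}$.

*POST lower bound.* Let $\beta$ be the largest probability that $v(S)$ falls in the span of at most $B$ given vectors from the range of $v$. Draw $(\theta,\lambda)$ uniformly. Call a history *blind* if all its acquired outcomes are masked and the corresponding vectors $v(S_t)$ are linearly independent.

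A blind history with $l$ acquisitions is consistent with exactly $2^{n-l}$ values of $\lambda$ for each $\theta$. Its likelihood is the same for all of these environments, so it leaves $\theta$ uniform.

The probability of acquiring an unmasked outcome is at most $qB$. A POST learner can create a linear dependence only on a round where the new vector $v(S_t)$ lies in the span of those already acquired. The probability that such a round occurs is at most $T\beta$. Therefore

$$\mathfrak R_{\rm post}(T,B)\ge\frac{qT}2\,(1-qB-T\beta).\tag{7}$$

*DEFER construction.* Call a set $I$ of rounds *matched* if $\sum_{t\in I}v(S_t)=0$ and $\sum_{t\in I}A_t=1$ over $\mathbb F_2$. Acquiring a matched set identifies $\theta$: either some outcome is unmasked, or $\sum_{t\in I}\xi_t=\theta$.

The learner plays uniformly until a matched set within its budget exists. It acquires that set and plays $\theta$ afterward. If each block of $m$ rounds contains such a set with probability at least $1/2$, the expected wait is at most $2m$. The regret is then at most $qm$.

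*Part (a).* Let $|\mathcal S|=D:=4TB$, $n:=\lfloor B\log_2D\rfloor+1$, and $q:=1/(8\sqrt{TB})$. Choose the vectors $v(s)$ one at a time, each avoiding all sums of at most $B$ earlier ones. There are at most $D^B<2^n$ such sums, so this is possible. Any $B+1$ of the vectors are then linearly independent.

Hence $\beta=B/D=1/(4T)$. Also $qB\le1/4$, so (7) is at least $qT/4=\sqrt{T/B}/32$. The size of the family satisfies $\log M=(n+1)\log2\le4B\log(2T)$.

For the deferred learner, take $m:=\lceil3\sqrt D\rceil+1\le4\sqrt D$. Within a block, the events $\{S_u=S_t,\ A_u\ne A_t\}$ are pairwise independent, and their probabilities sum to $\binom m2/(2D)\ge2$. The regret with budget two is at most $qm\le1$.

*Part (b).* Let $n:=B+\lceil\log_2(4T)\rceil$, $\mathcal S:=\mathbb F_2^n$, $v(s):=s$, and $q:=1/(4B)$. Then $\beta\le2^{B-n}\le1/(4T)$, so (7) is at least $T/(16B)$. The assumption on $B$ gives $n+2\le2B$, so $\log M=O(B)$.

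Take $m:=4B$. The sums of $(S_t,A_t)$ over distinct $B$-element subsets of a block are uniform on $\mathbb F_2^{n+1}$ and pairwise independent. There are $\binom{4B}B\ge4^B\ge2^{n+2}$ such subsets, each matched with probability $2^{-n-1}$. The deferred regret is at most $qm=1$. ∎

### C.3 Regret separation

*Proof of Theorem 5.* Let $W:=5B$, let the actions be $0$ and $1$, and let $S$ be uniform on $[k]\times[W]$. An environment consists of $\theta\in\{0,1\}$ and pointers $p_2,\ldots,p_k\in[W]$, with $p_1:=1$. Set

$$Y=\begin{cases}p_{i+1}/W,&S=(i,p_i),\ i<k,\\ \mathbf 1\{A=\theta\},&S=(k,p_k),\\ 0,&\text{otherwise.}\end{cases}$$

Action $\theta$ is optimal with gap $1/(kW)$, and $M=2W^{k-1}\le W^k$.

*DEFER construction.* After each round, follow the pointers as far as the stored outcomes permit. This takes at most $k$ acquisitions in total. It identifies $\theta$ once all $k$ values $(i,p_i)$ have appeared. The expected wait is $\sum_{i=1}^kkW/i$, so the regret is at most $1+\log k$.

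*POST lower bound.* Draw the environment uniformly and keep a counter $f$, initially one. Call an acquisition at $(f,p_f)$ an *advance*, and increase $f$ after it. Call an acquisition at $(i,p_i)$ with $i>f$ a *jump*.

Condition on the history and on there having been no jump. For $i>f$, the pointer $p_i$ is uniform on the values not yet acquired at level $i$, of which there are at least $4B$. Each acquisition is thus the first jump with probability at most $1/(4B)$. The probability of any jump is at most $1/4$.

Each round permits an advance with probability at most $1/(kW)$. Let $t_0:=\lceil k^2W/4\rceil\le T$. Before any round $t\le t_0$, the expected number of advances is at most $k/4$. Hence $k$ advances have occurred with probability at most $1/4$.

With probability at least $1/2$, no outcome at $(k,p_k)$ has therefore been acquired before round $t$. On this event the history is independent of $\theta$, so the action is wrong with probability $1/2$. The average regret is at least $t_0/(4kW)\ge k/16$. ∎

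### C.4 Rank separation

*Proof of Theorem 6.* Let $S$ be uniform on $\mathbb Z_n$. There are $k$ *survey* actions $a\in[k]$, and one *commit* action for each $e\in\mathbb Z_n^k$ with $\sum_ae_a=0$. An environment is a pair $i=(a^*,s^*)\in[k]\times\mathbb Z_n$. With $\Delta:=1/(4B)$, set

$$Y=\mathbf 1\{(a,S)=i\}\ \text{ under survey }a,\qquad Y\sim\mathrm{Bern}\big(\tfrac12-\Delta\mathbf 1\{e_{a^*}=s^*\}\big)\ \text{ under commit }e.$$

The optimal mean is $1/2$, and every survey has gap in $[1/4,1/2]$. We have $M=kn$ and $d\le M+1$. Also $d\ge n$, because the functions $\mathbf 1\{e_1=s\}$ of the commit action are linearly independent.

*DEFER construction.* In each block, play every survey $m:=\lceil(2n)^{1/k}\rceil$ times. There are $m^k\ge2n$ ways to select one round of each survey, and their surrogate sums are uniform and pairwise independent. With probability at least $1/2$, some selection sums to zero and so defines a commit action $e$.

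When this first happens, acquire those $k$ outcomes. If all are zero, then $e$ is optimal. Otherwise the environment is identified. The expected number of surveys is at most $2km$, so the regret is at most $km\le3kn^{1/k}$.

*POST lower bound.* Let $P_0$ be the law of the history in the auxiliary environment where all survey outcomes are zero and all commit outcomes are $\mathrm{Bern}(1/2)$. Let $\mathcal I_t$ be the set of pairs $(a,s)$ at which a survey outcome was acquired before round $t$. For any history before round $t$ with $i\notin\mathcal I_t$, its probability under environment $i$ is at least $(1-2\Delta)^B\ge1/2$ times its probability under $P_0$. The regret averaged over the family is therefore at least

$$\mathbb E_0\sum_{t=1}^T\frac1{2kn}\sum_{i\notin\mathcal I_t}g_i(A_t).\tag{8}$$

Since $|\mathcal I_t|\le B\le kn/2$, each survey contributes at least $1/16$ to (8).

Let $\sigma$ be the first round at whose end the acquired pairs include all of $(1,e_1),\ldots,(k,e_k)$ for some commit action $e$. Every round $t\le\sigma$ contributes at least $\Delta/(2kn)=1/(8Bkn)$ to (8), whichever action is played. A survey on a round $t\le\sigma$ makes $\sigma=t$ with conditional probability at most $B^{k-1}/n$, because its surrogate must complete $k-1$ pairs already acquired.

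If $P_0(\sigma\le T)\ge1/2$, the expected number of surveys is at least $n/(2B^{k-1})$, and (8) is at least $n/(32B^{k-1})$. Otherwise (8) is at least $T/(16Bkn)\ge n/(16B)$. Both cases give the stated bound. ∎

## D Extended Related Work

**Acquisition timing.** The surrogate model and the PRE/POST distinction are those of Lee and Kosorok (2026). Ao et al. (2026) study audits chosen after a proxy score and attain the asymptotic identification cost over a finite model family. Cao (2026) compares label buyers with different access to inputs in risk monitoring. Camilleri et al. (2021) analyze the tradeoff between labels and stream length in linear best-arm identification. Our comparator is an arbitrary learner that may return to earlier outcomes, and our criterion is cumulative regret.

**Pools, streams, and queries.** Sabato and Hess (2016) emulate a pool of size $m$ with $q$ labels using expected stream length at most $m^2\{em/(q-1)\}^{q-1}$, for every source distribution. Theorem 1 assumes a finite family and allows a small error. In return, it multiplies both resources by only $O(\log M)$ at fixed accuracy. The pointer family in Theorem 5 adapts the idea of their binary-classification lower bound to regret and to a much larger POST budget. The use of short linear dependencies within a pool, as in Theorem 4(b), comes from active testing of linear functions (Balcan et al., 2012; Alon et al., 2016). Sharma (2026) studies the adjacent comparison between pools and membership queries.

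**Reference models.** Querying against a majority-vote hypothesis, at a cost logarithmic in the class size, is the idea behind teaching-dimension bounds (Hegedüs, 1995; Hanneke, 2007). Running a learner in a reference environment and comparing through Hellinger distance is central to Foster et al. (2021). Replay builds on both ideas. The additional difficulty here is that most rewards are never observed, so the cost of an inaccurate simulation cannot be monitored directly. The cutoff (2) and Lemma 11 address this difficulty.

**Technical tools.** Lemma 7(a) appears, with other constants, in Foster et al. (2021). Lemma 7(b) is the subadditivity inequality of Jayram (2009) and Foster et al. (2024). The metric median goes back to Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). The square-root likelihood update follows Walker and Hjort (2001). Lemma 11 borrows the volume argument of the center-of-gravity method in convex optimization. Proposition 3 is a standard blocking argument of the kind used by Arora et al. (2012).
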